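# Shape and exact error bound exponents of the dual solution set of a nonmonotone affine variational inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ye's infeasible projection algorithm (IPA) projects onto the farthest of the half-spaces it has generated, and its rate analysis assumes an error bound for the dual (Minty) solution set $S_D$. We ask what this set looks like, and which error bounds it actually has, when the mapping is affine, the feasible set is a polyhedron in $\mathbb R^n$, $n\ge2$, and $S_D\neq\emptyset$. We show that the dual solution sets on polytopes are, up to embedding, exactly the compact sets defined by finitely many convex piecewise linear-quadratic inequalities. On bounded sets of feasible points, the dual gap function bounds the distance to $S_D$ with Hölder exponent $2^{-\lfloor n/2\rfloor}$. On bounded sets, the distance to the farthest half-space that IPA can generate does so with exponent $1/\kappa_n$, where $\kappa_n=2^{\max\{1,\lfloor (n-1)/2\rfloor\}}$. Both exponents are best possible for this class in every dimension. Projecting onto nearly farthest half-spaces from the whole family converges to a dual solution at the rate $O(k^{-1/(2\kappa_n-2)})$. In the worst case over problems and starting points, no rule for selecting these half-spaces has a better order.

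**Keywords** Variational inequalities · Minty solution · Error bound · Dual gap function · Projection algorithm

**Mathematics Subject Classification (2010)** 49J40 · 90C33 · 90C31

## 1 Introduction

Given a nonempty closed convex set $C\subset\mathbb R^n$ and a continuous mapping $F:\mathbb R^n\to\mathbb R^n$, the variational inequality and its dual have the solution sets

$$S=\{x\in C:\langle F(x),u-x\rangle\ge0\ \ \forall u\in C\},\qquad S_D=\{x\in C:\langle F(u),u-x\rangle\ge0\ \ \forall u\in C\}.$$

One always has $S_D\subset S$, with equality for pseudomonotone $F$.

The methods of Ye and He [2] and of Ye [1] converge to a point of $S$ as soon as $S_D\ne\emptyset$. At a point $y$, with step size $\alpha$, the algorithm IPA of [1] computes $z=P_C(y-\alpha F(y))$ and stores the half-space

$$\{v:\langle y-z-\alpha(F(y)-F(z)),\,v-z\rangle\le0\}.\tag{1}$$

It then projects onto the farthest stored half-space. Let $r(x,\mu)=x-P_C(x-\mu F(x))$. For Lipschitz $F$, [1, Theorem 5.1] proves a linear rate under the assumption

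$$\operatorname{dist}(x,S_D)\le c_1\|r(x,1)\|\quad\text{whenever }\|r(x,1)\|\le c_2.\tag{2}$$

Since $r$ vanishes on $S$, assumption (2) forces $S=S_D$, which fails in all three examples of [1]. To measure the distance to $S_D$ in general, one needs a residual that vanishes only there. The selection rule of IPA suggests one. Let $\mathcal H$ be the family of sets

$$H(z,w)=\{v:\langle w,v-z\rangle\le0\},\qquad z\in C,\quad w\in F(z)+N_C(z),$$

where $N_C$ is the normal cone. For Lipschitz $F$, these are exactly the sets (1); see Section 3. Put

$$\rho(x)=\sup_{H\in\mathcal H}\operatorname{dist}(x,H),\qquad G(x)=\sup_{u\in C}\langle F(u),x-u\rangle .$$

The second function is the classical dual gap function (see, e.g., [3, 4]). On $C$ it is nonnegative and vanishes exactly on $S_D$.

We call the problem *affine* if $F(u)=Mu+q$ and $C$ is a polyhedron. In this case $S$ is a finite union of polyhedra and has a local Lipschitz error bound, with no monotonicity assumption [5, 6]. **What are the corresponding statements for $S_D$?** For $n\ge2$, set

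$$\gamma_n=2^{\lfloor n/2\rfloor},\qquad \kappa_n=2^{\max\{1,\lfloor (n-1)/2\rfloor\}}.$$

For affine problems with $S_D\neq\emptyset$, we prove the following.

- On polytopes, the possible sets $S_D$ are exactly the compact solution sets of finitely many convex piecewise linear-quadratic inequalities, embedded in a higher-dimensional space (Theorem 3.3). Thus $S_D$ can be a ball, or a single irrational point when the data are rational.
- On bounded sets, $\operatorname{dist}(x,S_D)\le c\,G(x)^{1/\gamma_n}$ for $x\in C$, and $\operatorname{dist}(x,S_D)\le c\,\rho(x)^{1/\kappa_n}$ (Theorem 4.4). Neither exponent can be improved for any $n\geq2$ (Theorem 6.3).
- For $n\ge3$, the worst-case number of projections onto members of $\mathcal H$ needed to come within $\varepsilon$ of $S_D$ has exact order $\varepsilon^{-(2^{\lceil n/2\rceil}-2)}$. A nearly farthest choice attains it (Theorems 5.1 and 6.3).

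The closest earlier bounds are the following. Li, Mordukhovich, Nghia and Pham [7] treat semi-infinite polynomial systems, a class that includes the system defining $S_D$ on a polytope. Their exponents come from general Łojasiewicz estimates and depend on the number of constraints as well as on $n$. Wang and Pang [8] treat finitely many convex quadratic inequalities; see also [9]. Their reduction, applied piece by piece, gives the exponent $2^{-n}$ for $G$. We use that reduction, together with the classical chain $y_i^2\le y_{i-1}$ from the same theory. Our new ingredient is a dimension count specific to variational inequalities, which halves the number of square roots and is exact.

On the computational side, Anagnostides, Farina, Sandholm and Zhang [10] compute approximate points of $S$ in polynomial time under $S_D\ne\emptyset$, for Lipschitz $F$ on compact sets. They also prove hardness results for $S_D$. We know of no earlier characterization of the sets $S_D$ of affine problems, or of their exact exponents.

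Section 2 collects the tools. Section 3 treats $\rho$ and the shape of $S_D$. The error bounds are proved in Section 4 and the convergence rate in Section 5. Section 6 gives the extremal examples.

## 2 Preliminaries

A polytope is a bounded polyhedron, and $t_+=\max\{t,0\}$. We write $f\lesssim g$ on a set if $f\le cg$ there for some constant $c$. A function is *piecewise linear-quadratic* (PLQ) if its domain is a finite union of polyhedra, on each of which it is a polynomial of degree at most two.

**Lemma 2.1** [11] For every matrix $A$ there is $c$ such that $\operatorname{dist}(x,\{v:Av\le b\})\le c\|(Ax-b)_+\|$ for all $x$ and all $b$ for which the set is nonempty.

Consequently, if $U_1$ is a finite union of polytopes and $U_2$ is a polyhedron meeting $U_1$, then

$$\operatorname{dist}(x,U_1\cap U_2)\lesssim\operatorname{dist}(x,U_1)+\operatorname{dist}(x,U_2)\quad\text{on bounded sets}.\tag{3}$$

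**Lemma 2.2** [5, 6] If $F$ is affine, $C$ is a polytope and $\lambda>0$, then $S$ is a finite union of polytopes and $\operatorname{dist}(x,S)\lesssim\|r(x,\lambda)\|$ on $C$.

The cited bound is local; it extends to $C$ by compactness. For $x\in C$ and $z=P_C(x-\lambda F(x))$, the projection inequality gives

$$G(x)\ge\langle F(z),x-z\rangle\ge(\lambda^{-1}-\|M\|)\|x-z\|^2.$$

Taking $\lambda$ small, we obtain, in the setting of Lemma 2.2,

$$\operatorname{dist}(x,S)\lesssim G(x)^{1/2}\quad\text{on }C.\tag{4}$$

**Lemma 2.3** [12, Theorem 11.14] The conjugate of a proper lower semicontinuous convex PLQ function is PLQ.

Let $C$ be a polytope and $h$ any quadratic function. A maximizer of $\langle u,w\rangle-h(u)$ over $C$ lies in the relative interior of a face, and $h$ is convex on that face by the second-order optimality condition. Hence

$$\max_{u\in C}\{\langle u,w\rangle-h(u)\}=\max_\Psi\theta_\Psi(w),\qquad \theta_\Psi(w):=\max_{u\in\Psi}\{\langle u,w\rangle-h(u)\},\tag{5}$$

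where $\Psi$ runs over the faces on which $h$ is convex. By Lemma 2.3, each $\theta_\Psi$ is a finite convex PLQ function.

**Lemma 2.4** [13] Let $\phi$ be a quadratic function whose Hessian form is nonnegative on the recession cone of a nonempty polyhedron $C$. Suppose that $\langle\nabla\phi(u),v\rangle\ge0$ for every $u\in C$ and every recession direction $v$ at which this form vanishes. Then $\phi$ attains its minimum on $C$.

Let $W$ be a polytope and $g$ a Lipschitz function on $W$, with $Z=\{w\in W:g(w)\le0\}\ne\emptyset$. We say that $(g,W)$ has **depth at most** $d$ if

$$\operatorname{dist}(w,Z)\lesssim g(w)_+^{\,2^{-d}}\quad\text{on }W.$$

We shall use three rules.

(R1) Suppose that $W_1$ is a polytope with $Z\subset W_1\subset W$ and $\operatorname{dist}(w,W_1)\lesssim g(w)_+^{2^{-e}}$ on $W$, where $e\geq0$. If $(g,W_1)$ has depth at most $d$, then $(g,W)$ has depth at most $d+e$. To see this, pass to the nearest point of $W_1$ and use Lipschitz continuity.

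(R2) If $W$ is a finite union of polytopes, it suffices to bound the depth on those that meet $Z$. On the others, $g$ has a positive lower bound.

(R3) If $A$ is linear and $(g,AW)$ has depth at most $d$, then so has $(g\circ A,W)$. Indeed, for $w\in W$ and $z\in AW$, Lemma 2.1 gives $w'\in W$ with $Aw'=z$ and $\|w-w'\|\lesssim\|Aw-z\|$.

The next lemma is the reduction of Wang and Pang [8], with the extreme case recorded.

**Lemma 2.5** Let $W$ be a polytope of dimension $d$. Let $f=\max_jf_j$, where the finitely many $f_j$ are quadratic and convex on $\operatorname{aff}W$, and suppose $Z=\{w\in W:f(w)\le0\}\neq\emptyset$. Then $(f,W)$ has depth at most $d$. If $d\ge1$, one of the following holds:

(a) $(f,W)$ has depth at most $d-1$;

(b) on $\operatorname{aff}W$, some convex combination of the $f_j$ is the square of a nonconstant affine function.

*Proof* We use induction on $d$, the case $d=0$ being trivial, and work in $\operatorname{aff}W$. Let $J$ index the nonaffine $f_j$, and put $W_0=\{w\in W:f_j(w)\le0\ \forall j\notin J\}$. Lemma 2.1 gives $\operatorname{dist}(w,W_0)\lesssim f(w)_+$. By (R1) and induction, (a) holds if $\dim W_0<d$ or $J=\emptyset$. If some $w^\circ\in W_0$ satisfies $f_j(w^\circ)<0$ for all $j\in J$, then moving towards $w^\circ$ shows that the depth is $0$.

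In the remaining case, the minimax theorem gives a convex combination $\varphi$ of the $f_j$, $j\in J$, that is nonnegative on $W_0$. Fix $\bar w\in Z$. Then $\varphi(\bar w)=0$ and

$$\varphi(w)=\lambda(w)+\|R(w-\bar w)\|^2,$$

where $R\ne0$ is linear and $\lambda$ is affine with $\lambda(\bar w)=0$. Since $\bar w$ minimizes $\varphi$ on $W_0$, we have $\lambda\ge0$ there. So both terms lie between $0$ and $f_+$ on $W_0$.

If $\lambda\not\equiv0$, apply (R1) with $e=0$ to $W_0\cap\{\lambda=0\}$; induction gives (a). If $\lambda\equiv0$, apply (R1) with $e=1$ to $W_0\cap\{R(w-\bar w)=0\}$. The depth is then at most $1+d-\operatorname{rank}R\le d$. This gives (a) if $\operatorname{rank}R\ge2$, while (b) holds if $\operatorname{rank}R=1$. □

## 3 The half-spaces of IPA and the shape of the dual solution set

The normal vector in (1) equals $\alpha(F(z)+\nu)$ with $\nu=(y-\alpha F(y)-z)/\alpha\in N_C(z)$. So (1) belongs to $\mathcal H$. Conversely, let $F$ be $L$-Lipschitz, let $0<\alpha<1/L$, and let $H(z,w)\in\mathcal H$. By the contraction principle, the equation $y-\alpha F(y)=z+\alpha(w-F(z))$ has a solution $y$. For this $y$, the set (1) is $H(z,w)$.

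The first result does not require the problem to be affine.

**Proposition 3.1** If $S_D\ne\emptyset$, then $\rho$ is $1$-Lipschitz and

$$\operatorname{dist}(x,S)\le\rho(x)\le\operatorname{dist}(x,S_D)\quad\text{for all }x\in\mathbb R^n.\tag{6}$$

*Proof* Every member of $\mathcal H$ contains $S_D$, which gives the upper bound. As a finite supremum of distance functions, $\rho$ is $1$-Lipschitz.

For the lower bound we use Tikhonov regularization (cf. [3]). Fix $x^*\in S_D$ and $\mu>0$. Let $z$ solve the variational inequality for $F+\mu(\cdot-x)$ on the compact convex set $\{u\in C:\|u-x^*\|\le\|x-x^*\|+1\}$. Testing with $x^*$ and using $\langle F(z),x^*-z\rangle\le0$, we get $\langle z-x,x^*-z\rangle\ge0$. Hence $\|z-x^*\|\le\|x-x^*\|$.

The ball constraint is therefore inactive, and $w:=\mu(x-z)\in F(z)+N_C(z)$. Thus $\rho(x)\ge\operatorname{dist}(x,H(z,w))=\|x-z\|$. As $\mu\downarrow0$, the points $z$ remain bounded and their cluster points lie in $S$. □

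Taking $w=F(u)$ in the definition of $\rho$ gives

$$\langle F(u),x-u\rangle\le\|F(u)\|\,\rho(x)\quad\text{for all }u\in C.\tag{7}$$

By (6) and (7), $\rho$ vanishes exactly on $S_D$. When $S=S_D$, it equals the distance to $S_D$.

From now on the problem is affine. Our constructions use the following way of joining polytopes. Put

$$\Gamma_x(u,u')=\tfrac12\big(\langle F(u),u'-x\rangle+\langle F(u'),u-x\rangle\big).$$

**Lemma 3.2** Let $C$ be the convex hull of polytopes $Q_0,\dots,Q_m$, let $x\in C$, and put $G_i(x)=\max_{u\in Q_i}\langle F(u),x-u\rangle$. If $\Gamma_x\ge0$ on $Q_i\times Q_j$ whenever $i\ne j$, then $G(x)=\max\{0,G_0(x),\dots,G_m(x)\}$.

*Proof* Every $u\in C$ is a convex combination $\sum_i\lambda_iu_i$ with $u_i\in Q_i$. Since $\Gamma_x$ is affine in each argument,

$$\langle F(u),x-u\rangle=\sum_i\lambda_i^2\langle F(u_i),x-u_i\rangle-2\sum_{i<j}\lambda_i\lambda_j\Gamma_x(u_i,u_j).\tag{8}$$

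This proves "$\le$". The reverse inequality holds because $Q_i\subset C$ and $x\in C$. □

Call a nonempty compact set a *PLQ set* if it is the solution set of finitely many inequalities $\theta_j\le0$ with finite convex PLQ functions $\theta_j$.

**Theorem 3.3** The following statements hold.

(a) If $F$ is affine, $C$ is a polytope and $S_D\ne\emptyset$, then $S_D$ is a PLQ set.

(b) On $\mathbb R^p\times\mathbb R^p\times\mathbb R\times\mathbb R$, let $F(a,b,s,t)=(b,0,-s,1)$. For every PLQ set $Z\subset\mathbb R^p$ there is a polytope $C\subset\mathbb R^{2p+2}$ with $S_D=Z\times\{0\}$.

*Proof* (a) With $h(u)=\langle F(u),u\rangle$ we have

$$G(x)=\langle q,x\rangle+\max_{u\in C}\{\langle u,M^Tx\rangle-h(u)\}.$$

Apply (5) and use $S_D=\{x\in C:G(x)\le0\}$.

(b) Let $Y$ be a cube containing $Z$. The subgradients of $\theta_j$ on $Y$ are bounded. So, for $y\in Y$, the supremum in $\theta_j(y)=\sup_b\{\langle b,y\rangle-\theta_j^*(b)\}$ may be restricted to a fixed cube. By Lemma 2.3, there are polytopes $B_1,\dots,B_m$ and quadratic functions $\psi_i(b)=\langle A_ib+a_i,b\rangle+c_i$ such that

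$$Z=\{y\in Y:\langle b,y\rangle\le\psi_i(b)\ \ \forall b\in B_i,\ i=1,\dots,m\}.$$

For a large number $\Lambda$, let $C$ be the convex hull of

$$Q_0=Y\times\{0\},\qquad Q_i=\{(A_ib+a_i,\ b,\ i\Lambda,\ i^2\Lambda^2+c_i):b\in B_i\}\quad(1\le i\le m).$$

The last coordinate is positive on $Q_1,\dots,Q_m$, and $F=(0,0,0,1)$ on $Q_0$. Testing the dual inequality at a point of $Q_0$ gives $S_D\subset Q_0$.

Let $x=(y,0)\in Q_0$. For $u\in Q_i$ and $u'\in Q_j$,

$$\Gamma_x(u,u')=\tfrac12\big(\langle b,a'-y\rangle+\langle b',a-y\rangle+t+t'\big)-ss'=\tfrac12(i-j)^2\Lambda^2+O(1),$$

where the remainder is bounded independently of $\Lambda$ and of the points. So Lemma 3.2 applies for large $\Lambda$. We have $G_0(x)=0$ and $G_i(x)=\max_{b\in B_i}\{\langle b,y\rangle-\psi_i(b)\}$. Hence $x\in S_D$ exactly when $y\in Z$. □

*Example 3.4* Let $\omega=2^{1/3}$ and

$$\theta_1=y_1^2-y_2,\qquad\theta_2=y_2^2-2y_1,\qquad\theta_3=(y_1-y_2)^2-2y_1-y_2+4.$$

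All three functions vanish at $(\omega,\omega^2)$. The positive combination $(2\omega-1)\theta_1+(\omega^2-1)\theta_2+\theta_3$ is strictly convex and has zero gradient there. So this point is the only solution of $\theta_1,\theta_2,\theta_3\le0$. (The same point serves as an irrational solution in [14].)

For rational convex quadratics, all data in the preceding proof can be chosen rational. We obtain a rational affine problem in $\mathbb R^6$ whose unique dual solution is irrational. In contrast, $S$ is a finite union of rational polytopes.

## 4 Error bounds for the dual solution set

We first show that a condition on subgradients saves one square root in Lemma 2.5.

**Lemma 4.1** Let $E$ be a Euclidean space of dimension $p$, and let $g=\max_j\theta_j$ with finitely many convex PLQ functions $\theta_j:E\to\mathbb R$. Let $W\subset E$ be a polytope with $Z=\{w\in W:g(w)\le0\}\ne\emptyset$.

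(a) The pair $(g,W)$ has depth at most $\dim W$.

(b) Suppose that a convex cone $K$ contains all subgradients of all $\theta_j$, and that

$$\partial g(\bar w)\cap(-K)\subset\{0\}\quad\text{for every }\bar w\in Z.\tag{9}$$

Then $(g,W)$ has depth at most $\max\{1,p-1\}$.

*Proof* By (R2), we may assume that each $\theta_j$ agrees on $W$ with a quadratic function $f_j$, which is then convex on $\operatorname{aff}W$. Lemma 2.5 gives (a).

For (b), we may assume $\dim W=p\ge2$. By Lemma 2.5, we may also assume that a convex combination of the $f_j$ equals $\ell^2$, with $\ell$ affine and nonconstant. Split $W$ along $\{\ell=0\}$ and change the sign of $\ell$ if necessary. By (R2) and (a), it remains to treat the case in which $\ell\ge0$ on $W$ and $\dim W=p$.

We have $\nabla f_j(w)\in\partial\theta_j(w)$ on the interior of $W$, and hence on all of $W$ by closedness of the subdifferential graph. At an interior point $w$ we have $\ell(w)>0$ and $2\ell(w)\nabla\ell\in K$. Therefore $\nabla\ell\in K$.

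The polytope $W_1=W\cap\{\ell=0\}$ contains $Z$, and $\operatorname{dist}(w,W_1)\lesssim g(w)_+^{1/2}$ on $W$. If $(g,W_1)$ has depth at most $p-2$, then (R1) finishes the proof. Otherwise $\dim W_1=p-1$. By Lemma 2.5, a convex combination $\varphi=\sum_j\mu_jf_j$ is then the square of a nonconstant affine function on the hyperplane $\{\ell=0\}$.

Fix $\bar w\in Z$. Then $\varphi(\bar w)=0$, so $f_j(\bar w)=g(\bar w)=0$ whenever $\mu_j>0$. It follows that $\nabla\varphi(\bar w)\in\partial g(\bar w)$. Since $\bar w$ minimizes $\varphi$ on the hyperplane, $\nabla\varphi(\bar w)=\nu\nabla\ell$ for some $\nu\in\mathbb R$. Condition (9) forces $\nu\ge0$. Thus, on $W$,

$$g(w)\ge\varphi(w)=\nu\ell(w)+\|R(w-\bar w)\|^2\ge\|R(w-\bar w)\|^2,$$

where the linear map $R$ is nonzero on $(\nabla\ell)^\perp$.

The polytope $W_2=\{w\in W:\ell(w)=0,\ R(w-\bar w)=0\}$ contains $Z$ and has dimension at most $p-2$. Moreover, $\operatorname{dist}(w,W_2)\lesssim g(w)_+^{1/2}$ on $W$. By (a) and (R1), the depth is at most $p-1$. □

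The next proposition is the main step. It bounds the depth in two ways: by $m+1$ and by $\max\{1,n-m-1\}$, where $m$ is the dimension of a certain convex part of $S$. The auxiliary polyhedron $Y$ is needed only to pass to unbounded feasible sets.

**Proposition 4.2** Let $n\ge2$, let $F$ be affine, let $C$ be a polytope, and let $Y$ be a polyhedron meeting $S_D$. Then

$$\operatorname{dist}(x,S_D\cap Y)\lesssim G(x)^{1/\gamma_n}\quad\text{on }C\cap Y,\tag{10}$$

$$\operatorname{dist}(x,S_D\cap Y)\lesssim\big(G(x)+\operatorname{dist}(x,Y)\big)^{1/\kappa_n}\quad\text{on }S.\tag{11}$$

*Proof* Translate so that $0\in S_D\cap Y$. Then $h(u):=\langle F(u),u\rangle$ is nonnegative on $C$. For $z\in S$, testing with $0$ gives $h(z)\le0$, so $h(z)=0$. Consequently

$$0\le\langle F(z),x\rangle\le G(x)\quad\text{for }z\in S,\ x\in C.\tag{12}$$

*Step 1: a convex part of $S$.* Let

$$T=\{x\in S:\langle F(z),x\rangle=0\ \ \forall z\in S\}.$$

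By (12), $S_D\subset T$. Let $x$ be a convex combination of $x',x''\in T$. Expanding $h(x)$ gives four terms that all vanish, and (12) gives $\langle F(x),u\rangle\ge0$ for $u\in C$. Hence $x\in S$, and so $x\in T$. Being convex and a finite union of polytopes, $T$ is a polytope. Put $m=\dim T$.

Choose $z^\circ$ in the relative interior of $T$, and let $\Phi$ be the face of $C$ that has $z^\circ$ in its relative interior. Then $0\in T\subset\Phi$, so $V:=\operatorname{aff}\Phi$ is a linear subspace. The quadratic function $h|_V$ has the local minimum $0$ at $z^\circ$, and so it is convex and nonnegative. Its zero set

$$U=\{u\in V:h(u)=0\}$$

is a linear subspace containing $T$. In particular, $E:=U^\perp$ has dimension at most $n-m$.

*Step 2: equations controlled linearly by $G$.* Fix $x\in C$. The affine function $u\mapsto\langle F(u),x\rangle$ is at most $G(x)$ on $U\cap\Phi$, which is a neighbourhood of $z^\circ$ in $U$. By (12), it is nonnegative at $z^\circ$. Hence its value at $z^\circ$ and its slope on $U$ are both $\lesssim G(x)$.

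Together with (12), this shows that $|\langle F(u),x\rangle|\lesssim G(x)$ on $C$ for each fixed $u\in S\cup U$. Define

$$C_1=\{x\in C\cap Y:\langle F(u),x\rangle=0\ \ \forall u\in S\cup U\},\qquad T_1=S\cap C_1=T\cap C_1.$$

Finitely many of these equations suffice. So $C_1$ and $T_1$ are polytopes containing $S_D\cap Y$, and Lemma 2.1 gives

$$\operatorname{dist}(x,C_1)\lesssim G(x)+\operatorname{dist}(x,Y)\quad\text{on }C.\tag{13}$$

For $x\in C_1$ we have $\langle q,x\rangle=0$ and $M^Tx\in E$. Let $\pi$ be the orthogonal projection onto $E$. Then

$$G(x)=g(M^Tx)\ \text{ on }C_1,\qquad g(w):=\max_{u\in C}\{\langle\pi u,w\rangle-h(u)\}\quad(w\in E).$$

By (5), $g$ is a maximum of finitely many convex PLQ functions on $E$. Their subgradients lie in the convex cone $K=\mathbb R_+\pi(C)$.

*Step 3: condition (9) holds.* Let $\bar w\in E$ satisfy $g(\bar w)\le0$. Then $g(\bar w)=0$, because $0\in C$. The function $h-\langle\cdot,\bar w\rangle$ is nonnegative on $\Phi$ and vanishes at $z^\circ$, as does $h$. Both therefore have zero derivative along $V$ at $z^\circ$. Hence $\bar w\perp V$.

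Let $b\in\partial g(\bar w)\cap(-K)$. By the formula for the subdifferential of a maximum, $b=\pi u$, where $u=\sum_i\lambda_iu_i$ is a convex combination with positive weights of points $u_i\in C$ satisfying $h(u_i)=\langle u_i,\bar w\rangle$. Also $b=-t\,\pi u'$ for some $u'\in C$ and $t\ge0$. Thus

$$\frac{u+tu'}{1+t}\in U\cap C\subset\Phi .$$

Since $\Phi$ is a face, every $u_i$ lies in $\Phi$. Then $h(u_i)=\langle u_i,\bar w\rangle=0$, so $u_i\in U$ and $b=0$.

*Step 4: counting.* Apply Lemma 4.1 to $M^TC_1$ and $M^TT_1$, and use (R3). By part (b), both $(G,C_1)$ and $(G,T_1)$ have depth at most $\max\{1,n-m-1\}$. By part (a), $(G,T_1)$ also has depth at most $m$. On $C_1$, (3) and (4) give

$$\operatorname{dist}(x,T_1)\lesssim\operatorname{dist}(x,S)\lesssim G(x)^{1/2}.$$

By (R1), $(G,C_1)$ therefore also has depth at most $m+1$. Now

$$\min\{m+1,\max\{1,n-m-1\}\}\le\lfloor n/2\rfloor,$$

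$$\min\{m,\max\{1,n-m-1\}\}\le\max\{1,\lfloor(n-1)/2\rfloor\}.$$

The first inequality, (13) and (R1) prove (10). For $x\in S$, (3) and (13) give $\operatorname{dist}(x,T_1)\lesssim G(x)+\operatorname{dist}(x,Y)$. Passing to the nearest point of $T_1$ and using the second inequality proves (11). □

Unbounded feasible sets are handled by the following reduction.

**Lemma 4.3** Let the problem be affine with $0\in S_D$, and let $B$ be a cube. Then $\Delta=\{x:G(x)<\infty\}$ is a polyhedron and $\operatorname{dist}(x,\Delta)\lesssim\rho(x)$ on $\mathbb R^n$. Moreover, there is a polytope $C'$ with $C\cap B\subset C'\subset C$ whose dual gap function $G'$ equals $G$ on $\Delta\cap B$.

*Proof* Since $h(u)=\langle F(u),u\rangle\ge0$ on $C$, the form $\langle Mv,v\rangle$ is nonnegative on the recession cone of $C$. Each of its zeros lies in the relative interior of a face of this cone, and the form is positive semidefinite on the span of that face. So the zeros form a finite union of polyhedral cones. Let $v_1,\dots,v_l$ list their generators, and put $\beta_j=\inf_{u\in C}\langle\nabla h(u),v_j\rangle$.

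For $u\in C$ and $t\geq0$,

$$\langle F(u+tv_j),x-u-tv_j\rangle=\langle F(u),x-u\rangle+t\langle M^Tx-\nabla h(u),v_j\rangle.\tag{14}$$

By (14) and Lemma 2.4, $\Delta=\{x:\langle M^Tx,v_j\rangle\le\beta_j\ \forall j\}$, and the supremum defining $G$ is attained for $x\in\Delta$. The $\beta_j$ are finite because $0\in\Delta$. Divide (14) by $t$, use (7), and let $t\to\infty$. This gives

$$\langle M^Tx,v_j\rangle-\beta_j\le\|Mv_j\|\rho(x),$$

and Lemma 2.1 yields the distance estimate.

Let $x\in\Delta\cap B$, and let a maximizer lie in the relative interior of the face $\Psi$ of $C$. Write $N_\Psi$ for the normal cone of $C$ there. The maximizer belongs to

$$\{u\in\Psi:M^Tx-\nabla h(u)\in N_\Psi\}.$$

The quadratic objective is constant on this set, since its gradient is orthogonal to $\Psi$ at every point of the set. The set is a polyhedron in which only the right-hand side depends on $x$. By Lemma 2.1, it contains a point of norm $\lesssim1+\|x\|$. As there are finitely many faces, we may take for $C'$ the intersection of $C$ with a sufficiently large cube. □

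**Theorem 4.4** Let $n\ge2$, let $F$ be affine, let $C$ be a polyhedron, and suppose $S_D\ne\emptyset$. For every bounded set $X$ there is $c>0$ such that

$$\operatorname{dist}(x,S_D)\le c\,G(x)^{1/\gamma_n}\quad(x\in C\cap X),\qquad \operatorname{dist}(x,S_D)\le c\,\rho(x)^{1/\kappa_n}\quad(x\in X).$$

*Proof* Assume $0\in S_D$. Take a cube $B$ containing the ball of radius $2\sup_{x\in X}\|x\|$ about $0$. Let $\Delta$ and $C'$ be given by Lemma 4.3, and put $Y=\Delta\cap B$. The dual solutions for $C'$ that lie in $Y$ form the set $S_D\cap B$.

If $x\in C\cap X$, then either $G(x)=\infty$, or $x\in C'\cap Y$ and $G(x)=G'(x)$. So (10), applied to $C'$, gives the first bound.

Let $x\in X$, and let $x'$ be a nearest point of $S$. Then $x'\in B$, so $x'$ also solves the variational inequality on $C'$. Proposition 3.1 gives $\|x-x'\|\le\rho(x)$ and $\rho(x')\le2\rho(x)$. By (7), Lemma 4.3 and Lemma 2.1,

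$$G'(x')+\operatorname{dist}(x',Y)\lesssim\rho(x).$$

Apply (11) to $x'$. Since $\rho$ is bounded on $X$, the second bound follows. □

## 5 Convergence rate of the farthest half-space rule

A *half-space sequence* is a sequence with $x^{k+1}=P_{H_k}(x^k)$ and $H_k\in\mathcal H$. Every run of IPA is of this form. For $\vartheta\in(0,1]$, we call the sequence *$\vartheta$-greedy* if $\operatorname{dist}(x^k,H_k)\ge\vartheta\rho(x^k)$ for all $k$. This is the rule of IPA applied to the whole family $\mathcal H$.

**Theorem 5.1** Under the assumptions of Theorem 4.4, the following statements hold.

(a) For every $\vartheta\in(0,1]$ and every bounded set $X$ there is $c>0$ with the following property. Each $\vartheta$-greedy sequence starting in $X$ converges to some $\bar x\in S_D$, and

$$\|x^k-\bar x\|\le c\,k^{-1/(2\kappa_n-2)}\quad\text{for all }k\ge1.$$

(b) Every half-space sequence satisfies $\|x^k-x^0\|\le\sqrt k\,\rho(x^0)$.

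*Proof* (a) We follow the usual passage from a Hölder bound to a rate (cf. [15]). For $x^*\in S_D$,

$$\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2-\vartheta^2\rho(x^k)^2.$$

So all the sequences considered stay in one bounded set. Put $t_k=\operatorname{dist}(x^k,S_D)^2$ and $\kappa=\kappa_n$. Theorem 4.4 gives $t_{k+1}\le t_k-c't_k^\kappa$ for some $c'>0$. As long as $t_{k+1}>0$, convexity of $t\mapsto t^{1-\kappa}$ yields

$$t_{k+1}^{1-\kappa}\ge t_k^{1-\kappa}+(\kappa-1)c'.$$

Hence $t_k\lesssim k^{-1/(\kappa-1)}$. Fejér monotonicity gives $\|x^j-x^k\|\le2\sqrt{t_k}$ for $j\ge k$, which proves (a).

(b) The estimate is of the kind used for inconsistent linear systems [16]. For a nonzero step, write $x^k=x^{k+1}+de$, where $d>0$ and $e$ is the outer unit normal of $H_k$. Since $\langle e,x^0-x^{k+1}\rangle\le\rho(x^0)$,

$$\|x^k-x^0\|^2\ge\|x^{k+1}-x^0\|^2+d^2-2d\rho(x^0)\ge\|x^{k+1}-x^0\|^2-\rho(x^0)^2.$$

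Summing over the steps proves (b). □

## 6 Examples attaining the exponents

If $x\in C$ and $x\notin H(z,w)$, then $w-F(z)\in N_C(z)$ gives

$$0<\langle w,x-z\rangle\le\langle F(z),x-z\rangle\le G(x).\tag{15}$$

So $\rho(x)\lesssim G(x)$ on any subset of $C$ for which the normals $w$ of the violated half-spaces stay away from zero.

*Example 6.1* ($n=2$) Let $C=[-1,1]\times[0,1]$ and $F(a,b)=(b,b+1)$. Testing at the origin shows that $S_D\subset\{b=0\}$. For $x=(y,0)$ and $u=(a,b)$,

$$\langle F(u),x-u\rangle=b(y-a-b-1).$$

Hence $G(y,0)=y_+^2/4$ and $S_D=[-1,0]\times\{0\}$.

Let $x(\tau)=(\tau,0)$ with $0<\tau<1$. If $x(\tau)\notin H(z,w)$ and $z=(a,b)$, then (15) forces $0<b<\tau$. The second coordinate of $w$ is then $b+1\ge1$. Therefore

$$\rho(x(\tau))\le G(x(\tau))=\tau^2/4,\qquad\operatorname{dist}(x(\tau),S_D)=\tau.$$

*Example 6.2* ($n\ge3$) Let $p\ge1$, let $e_1,\dots,e_p$ be the standard basis of $\mathbb R^p$, and let $\mathbf 1=\sum_ie_i$. On $\mathbb R^p\times\mathbb R^p\times\mathbb R\times\mathbb R$, define

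$$F(a,b,s,\xi)=\big(b,\ \ s\mathbf 1-b,\ \ 2-s-\langle\mathbf 1,b\rangle,\ \ \xi-s\big).$$

For a small $\delta>0$, let $C$ be the convex hull of

$$\begin{aligned}
Q_0&=\{(a,0,0,\xi):\|a\|_\infty\le\delta,\ |\xi|\le\delta\},\\
Q_1&=\{(2te_1,\ te_1,\ 2,\ 0):|t|\le\delta\},\\
Q_i&=\{(2te_i,\ te_i-e_{i-1},\ 1,\ 0):|t|\le\delta\}\quad(2\le i\le p).
\end{aligned}$$

Since $F(0)=(0,0,2,0)$, testing at the origin gives $S_D\subset Q_0$.

Let $x=(y,0,0,y_0)\in Q_0$. For $u,u'$ in these sets,

$$\Gamma_x(u,u')=1-(1-s)(1-s')-\langle b,b'\rangle+O(\delta).$$

At $\delta=0$, this equals $1$ or $2$ for points of different sets. Fix $\delta$ so small that $\Gamma_x\ge1/2$ on $Q_i\times Q_j$ for all $i\ne j$ and all $x\in Q_0$.

On $Q_0$, $Q_1$ and $Q_i$ $(i\ge2)$, the quantity $\langle F(u),x-u\rangle$ equals, respectively,

$$\xi y_0-\xi^2,\qquad ty_1-t^2-2y_0,\qquad ty_i-t^2-y_{i-1}-y_0.$$

Lemma 3.2 now gives

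$$G(x)=\max\Big\{\tfrac14y_0^2,\ \ \tfrac14y_1^2-2y_0,\ \ \tfrac14y_i^2-y_{i-1}-y_0\ \ (2\le i\le p)\Big\}.\tag{16}$$

Thus $S_D=\{0\}$.

*The even problem.* Here $n=2p+2$. For small $\tau>0$, define $x(\tau)$ by $y_i=\tau^{2^{p-i}}$ for $0\le i\le p$. Then $\|x(\tau)\|\ge\tau$, and (16) gives

$$G(x(\tau))=\tfrac14\tau^{2^{p+1}}=\tfrac14\tau^{\gamma_n}.$$

*The odd problem.* Delete the coordinate $\xi$ and the last component of $F$, so that $n=2p+1$. The same computation gives (16) with $y_0=0$, and again $S_D=\{0\}$. Define $x(\tau)$ by $y_i=\tau^{2^{p-i}}$ for $1\le i\le p$. Then $\|x(\tau)\|\ge\tau$ and

$$G(x(\tau))=\tfrac14\tau^{2^p},\qquad 2^p=\gamma_n=\kappa_n.$$

We claim that $\rho(x(\tau))\lesssim G(x(\tau))$ for small $\tau$ in the odd problem. If not, (15) gives $\tau_k\to0$ and half-spaces $H(z_k,w_k)\not\ni x(\tau_k)$ with $w_k\to0$.

Write $z_k=\sum_i\lambda_iu_i$ with $u_i\in Q_i$, suppressing the index $k$. On $Q_0$ we have $\langle F(u),x(\tau_k)-u\rangle=0$. So (8) and (15) give

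$$0<(1-\lambda_0)^2G(x(\tau_k))-\lambda_0(1-\lambda_0).$$

Hence $\lambda_0\to0$.

Pass to a subsequence along which all weights and points converge, and let $z=\lim z_k$. Since $w_k\to0$, we have $z\in S$, and so $\langle F(z),z\rangle=0$. By (8) with $x=0$, exactly one limiting weight is nonzero. Its index $i$ is at least $1$, and $z$ is the point of $Q_i$ with $t=0$.

Both directions $\pm(2e_i,e_i,0)$ are feasible at $z$. However, $\langle F(z),(2e_i,e_i,0)\rangle$ equals the $s$-coordinate of $z$, which is $1$ or $2$. This contradicts $z\in S$ and proves the claim.

**Theorem 6.3** For every $n\ge2$, the following statements hold.

(a) Neither exponent in Theorem 4.4 can be replaced by a larger one, even if $C$ is required to be a polytope.

(b) There are an affine problem on a polytope $C\subset\mathbb R^n$ with $S_D\ne\emptyset$ and a constant $c>0$ with the following property. For each $k\ge1$ there is $x^0\in C$ from which **every** half-space sequence satisfies

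$$\operatorname{dist}(x^k,S_D)\ge c\,k^{-1/(2\kappa_n-2)}.$$

*Proof* Examples 6.1 and 6.2 prove the assertion about $G$ in every dimension. For $n=2$ and for odd $n$, they also give a curve in $C$ and a constant $A$ with

$$\operatorname{dist}(x(\tau),S_D)\ge\tau,\qquad\rho(x(\tau))\le A\tau^{\kappa_n}\quad\text{for all small }\tau>0.\tag{17}$$

For $n=2p+2\ge4$, embed the odd problem as $C\times\{0\}$ with the mapping $(F,0)$. The additional component of the normals cannot increase $\rho$ on $C\times\{0\}$. Since $\kappa_{2p+2}=\kappa_{2p+1}$, (17) holds here too. This proves (a).

For (b), choose a small $\tau_0>0$ with $A\tau_0^{\kappa_n-1}\le1/2$. Put $\tau=\tau_0k^{-1/(2\kappa_n-2)}$ and $x^0=x(\tau)$. Theorem 5.1(b) gives

$$\|x^k-x^0\|\le\sqrt k\,A\tau^{\kappa_n}\le\tau/2.$$

Hence $\operatorname{dist}(x^k,S_D)\ge\tau/2$. □

*Remark 6.4* The exponents depend only on $n$, but the constants depend on the problem. The greedy rule over all of $\mathcal H$ is a benchmark, and we make no claim that it can be implemented efficiently. The starting point in Theorem 6.3(b) depends on $k$, which matches the uniform bound in Theorem 5.1(a). This lower bound concerns the distance to $S_D$, so it does not conflict with the convergence of IPA to a point of $S$.
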